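# W-Mappings with Weights Tending to One: Asymptotic Regularity of Order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $W$-mapping generated by one nonexpansive mapping $T$ with a fixed point and by nondecreasing weights $\lambda_k\in(0,1)$ whose products $q_k=\lambda_1\cdots\lambda_k$ tend to zero. The estimate $\|W^{n+1}x-W^nx\|\le K\operatorname{dist}(x,F(T))/n$ holds for all such $T$ in Hilbert spaces, with one constant $K$, if and only if $q_1+\dots+q_k=O(kq_k)$. This covers weights that produce the fractional power $(I-T)^\alpha$, $0<\alpha<1$, when $T$ is linear. For these weights the estimate holds in every Banach space if $\alpha<1/2$, and it fails for a nonlinear mapping in $\ell^\infty$ if $\alpha>1/2$.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $F(T)$ denote the fixed point set of a mapping $T:C\to C$. Given nonexpansive mappings $T_k:C\to C$ and weights $\lambda_k\in[0,1]$, put

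$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\quad 1\le k\le n. \tag{1.1}$$

The pointwise limit $W=\lim_nU_{n,1}$ is the $W$-mapping of Shimoji and Takahashi [2]. Chen and Zhang [1] use it in a viscosity scheme for fixed point, variational inequality and equilibrium problems. They define (1.1) for arbitrary weights and then, as is customary, require $\lambda_k\le c<1$. We ask what is gained if the weights tend to one instead.

Under the customary restriction $W$ is averaged. Hence $\|W^{n+1}x-W^nx\|=O(n^{-1/2})$ when $W$ has a fixed point [3, 4], and this order is sharp for averaged mappings [5]. No choice of weights improves it for arbitrary families, since $T_2=T_3=\dots=I$ gives $W=\lambda_1T_1+(1-\lambda_1)I$. We therefore assume throughout that

$$T_k=T,\quad F(T)\ne\emptyset,\quad 0<\lambda_1\le\lambda_2\le\dots<1,\quad q_k:=\lambda_1\cdots\lambda_k\to0. \tag{1.2}$$

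If $T$ is linear, then $W=\sum_{k\ge0}(q_k-q_{k+1})T^k$, where $q_0=1$. In particular, the *fractional weights*

$$\lambda_1=1-\alpha,\qquad \lambda_{k+1}=1-\frac{\alpha}{k}\quad(k\ge1),\qquad 0<\alpha<1, \tag{1.3}$$

give $I-W=(1-\alpha)(I-T)^\alpha$. In 2011, Dungey proved the following result.

**Theorem A** (see [6]). *Let $T$ be a power-bounded linear operator on a Banach space and let $0<\alpha<1$. Then $S=I-(I-T)^\alpha$ is power-bounded and $\sup_n n\|S^{n+1}-S^n\|<\infty$.*

Such operators $S$ are called Ritt operators. The linear theory is developed further in [7, 8]. Nonlinear fractional powers have been defined implicitly, through second-order boundary value problems, and smoothing estimates are known in that setting [9–11]. Halpern's nonautonomous iteration has residuals of order $1/n$ [12], and weight-dependent rates for viscosity schemes with $W$-mappings are studied in [13]. We know of no nonlinear counterpart of Theorem A for (1.1).

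In this paper, we prove the following under (1.2).

- In Hilbert spaces, a uniform rate $1/n$ holds exactly when, for some $M\ge1$,
$$m_k:=q_1+\dots+q_k\le Mkq_k,\qquad k\ge1. \tag{1.4}$$
This includes (1.3) for every $\alpha\in(0,1)$ and excludes all weights with $\lambda_k\le c<1$.
- For (1.3) with $\alpha<1/2$, the rate $1/n$ holds in every Banach space.
- For (1.3) with $\alpha>1/2$, it fails in $\ell^\infty$.

The threshold $1/2$ has no analogue in Theorem A. We do not decide the case $\alpha=1/2$ in Banach spaces. One evaluation of $W$ involves infinitely many evaluations of $T$, so these are regularity results for the iterates of $W$, not bounds on computational cost.

Tail conditions like (1.4) appear in the linear theory [8]. Section 4 uses the probabilistic viewpoint of [4], the transport construction of [5], the concave test functions of Ishii and Lions [14], and the standard monotone coupling of renewal processes [15].

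## 2. Preliminaries

We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on the weights and on fixed exponents, and $A\asymp B$ if $A\lesssim B\lesssim A$. Put $\ell_k=1/q_k$ and $m_0=0$.

For $p\in F(T)$ and $n'>n\ge k$, we have $\|U_{n',k}x-U_{n,k}x\|\le2\lambda_k\cdots\lambda_n\|x-p\|$. Thus $U_k=\lim_nU_{n,k}$ exists, is nonexpansive, and fixes $F(T)$. For $x\in C$ and $k\ge0$, put $y_k=U_{k+1}x$ and $v_k=q_k(y_k-x)$. Then $v_0=Wx-x$, and for $k\ge1$,

$$y_{k-1}=(1-\lambda_k)x+\lambda_kTy_k,\qquad Ty_k-x=\ell_kv_{k-1}. \tag{2.1}$$

Primes denote the same quantities for a second point $x'$.

**Lemma 2.1.** *Let $s=\|Wx-x\|$. For $k\ge1$,*
$$\|y_k-x\|\le s\ell_k,\qquad \|y_k-Ty_k\|\le2s(\ell_k-\ell_{k-1}).$$
*In particular, $\|v_k\|\le\|v_0\|$, $\|x-Tx\|\le2s/\lambda_1$, and $F(W)=F(T)$.*

*Proof.* Let $E_k=\max_{0\le j\le k}\{\|y_j-y_k\|-s(\ell_k-\ell_j)\}\ge0$. Since $\|x-Ty_1\|=s\ell_1$, we have $\|x-Ty_k\|\le s\ell_k+E_k$. For $1\le j\le k$,
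$$y_{j-1}-y_{k-1}=(\lambda_k-\lambda_j)(x-Ty_k)+\lambda_j(Ty_j-Ty_k),$$
whose norm is at most $s(\ell_{k-1}-\ell_{j-1})+\lambda_kE_k$. Hence $E_{k-1}\le\lambda_kE_k$. As $\{E_k\}$ is bounded and $q_k\to0$, every $E_k$ vanishes.

The assertions now follow from $\|y_0-x\|=s$, from $\|y_{k-1}-Ty_k\|\le(1-\lambda_k)s\ell_k=s(\ell_k-\ell_{k-1})$, and from $\|x-Tx\|\le\|x-Ty_1\|+\|y_1-x\|$. □

**Lemma 2.2.** *If $X$ is a Hilbert space, then*
$$\sum_{k\ge0}(\ell_{k+1}-\ell_k)\|v_k-v_k'\|^2\le\|x-x'\|^2-\|Wx-Wx'\|^2.$$

*Proof.* Put $g_k=q_k(\|x-x'\|^2-\|y_k-y_k'\|^2)\ge0$. Expanding the square of the convex combination in (2.1) gives
$$g_{k-1}\ge g_k+(\ell_k-\ell_{k-1})\|v_{k-1}-v'_{k-1}\|^2.$$
Sum over $k$. □

**Lemma 2.3.** *Let $X$ be a Hilbert space and assume (1.4). Suppose that $\|Wx-x\|\le\sigma$, $\|Wx'-x'\|\le\sigma$, $\|x-x'\|\le R\sigma$, and $\ell_k\le L\le R$. Then*
$$\|v_0-v_k\|\le2\Big\|v_0-\frac{x-x'}{R}\Big\|+c\,\sigma\Big(\frac LR\Big)^{1/(4M)},$$
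*where $c$ depends only on the weights.*

*Proof.* By (1.4), $m_{j-1}/m_j\le1-1/(Mj)$, and $kq_k\le m_K\le MKq_K$ for $k\le K$. Therefore
$$m_k/m_K\lesssim(k/K)^{1/M}\lesssim(\ell_k/\ell_K)^{1/M}.$$
Monotonicity of the weights gives
$$\tfrac12(1-\lambda_K)q_KK^2\le\sum_{j=1}^Kj(q_{j-1}-q_j)\le1+m_K\lesssim m_K.$$
Hence $\ell_K-\ell_{K-1}\lesssim m_K/(Kq_K)^2\lesssim1/m_K$.

Take the least $K$ with $\ell_K>\sqrt{LR}$. Then $K>k$ and $\ell_K\le\sqrt{LR}/\lambda_1$. Put $p=y'_K$, $r=\|p-Tp\|$ and $\varepsilon=(L/R)^{1/(2M)}$. Lemma 2.1 and the preceding estimates yield
$$\|p-x'\|\lesssim\varepsilon R\sigma,\qquad rm_k\lesssim\varepsilon\sigma.$$
Iterating $\|y_{j-1}-p\|\le(1-\lambda_j)\|x-p\|+\lambda_j(\|y_j-p\|+r)$, we obtain
$$\|y_0-p\|\le(1-q_k)\|x-p\|+q_k\|y_k-p\|+rm_k.$$
All three distances are $\lesssim R\sigma$. Square this inequality, use convexity of the square, and substitute $y_0=x+v_0$ and $y_k=x+\ell_kv_k$. With $u=v_0-v_k$, the result is
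$$2\langle u,x-p\rangle\le\ell_k\|v_k\|^2+c\varepsilon R\sigma^2.$$
Since $\|u\|\le2\sigma$, it follows that $\langle u,x-x'\rangle\lesssim\varepsilon R\sigma^2$. Finally, $\|v_k\|\le\|v_0\|$ gives
$$\|u\|^2\le2\langle u,v_0\rangle\le2\|u\|\,\Big\|v_0-\frac{x-x'}R\Big\|+c\varepsilon\sigma^2,$$
and the lemma follows. □

For the fractional weights (1.3) we have $\ell_k\asymp k^\alpha$. Put $h_k=\alpha/k$. An *age process* moves from $k$ to $1$ with probability $h_k$, in which case it *renews*, and otherwise moves to $k+1$. Several age processes are *commonly driven* if they use the same independent uniform variables $\omega_t\in(0,1)$, a process of age $k$ renewing when $\omega_t\le h_k$. Whenever the older of two such processes renews, so does the younger.

**Lemma 2.4.** *Start two commonly driven age processes at $k\ge2$ and at $1$. Let $\nu_k$ be the number of renewals of the younger strictly before the first renewal of the older.*

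(i) *If $1\le p<1/\alpha$, then $\mathbb E\nu_k^p\lesssim k^{\alpha p}$.*

(ii) *Let $r\ge1$ be an integer. With probability $\gtrsim\min\{1,kr^{-1/\alpha}\}$, there is a time $\lesssim r^{1/\alpha}$ at which the younger renews for at least the $r$th time, while the older has not renewed and has age at least $r^{1/\alpha}$.*

*Proof.* The expected increment of an age is always $1-\alpha$. So the age difference $\mu_t$ is a nonnegative martingale with mean $k-1$. A process of age $b$ avoids renewal for $t$ steps with probability
$$q_{b+t}/q_b\asymp(b/(b+t))^\alpha. \tag{2.2}$$

If the younger renews alone at a time $\ge t$, the age difference becomes at least $t$. The maximal inequality and (2.2) therefore give
$$\mathbb P(\nu_k>r)\le k/t+\exp(-crt^{-\alpha}).$$
Taking $r=\rho k^\alpha$ and $t=\lceil k\rho^{p'}\rceil$, where $\rho\ge1$ and $p<p'<1/\alpha$, proves (i).

For (ii), let $c_0=\inf_bq_{2b}/q_b>0$. Truncate the times between renewals at $t$ and use Markov's inequality. This shows that $r$ renewals from age $1$ take more than $t$ steps with probability $\lesssim rt^{-\alpha}$. Choose an integer $t\asymp r^{1/\alpha}$, $t\ge r^{1/\alpha}$, making that probability at most $c_0/2$. If the younger has age $1$ and the older has age at least $t$, then with probability at least $c_0/2$ the younger renews $r$ times in the next $t$ steps and the older does not renew. This settles the case $k\ge t$.

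Let $k<t$. By (2.2), for a sufficiently large constant integer $B$,
$$\mathbb E[\mu_{Bt};\text{ the younger does not renew in }(t,Bt]]\le(k-1)/2.$$
Since $\mu_{Bt}\le(B+1)t$, the younger renews alone during $(t,Bt]$ with probability $\gtrsim k/t$. Apply the previous case at the first such renewal. □

## 3. Asymptotic Regularity in Hilbert Spaces

**Theorem 3.1.** *For weights as in (1.2), the following are equivalent.*

(a) *Condition (1.4) holds for some $M$.*

(b) *There is a constant $K$ such that, for every closed convex subset $C$ of a Hilbert space and every nonexpansive $T:C\to C$ with a fixed point,*
$$\|W^{n+1}x-W^nx\|\le\frac Kn\operatorname{dist}(x,F(T)),\qquad x\in C,\ n\ge1. \tag{3.1}$$

(c) *Estimate (3.1) holds with one constant for the mappings $Tx=\zeta x$, $|\zeta|<1$, of the complex plane.*

*Proof.* Assume (a). We show that an orbit whose speed decreases slowly must be nearly straight for a long time.

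Put $x_t=W^tx$, $s_t=\|x_{t+1}-x_t\|$ and $\delta=2\operatorname{dist}(x,F(T))$. The sequence $s_t$ is nonincreasing, and the orbit has diameter at most $\delta$. It suffices to prove $Ns_N\lesssim\delta$ when $N$ is large, $s_N>0$, and $ts_t\le Ns_N$ for all $t\le N$. With $\sigma=2s_N$, we then have
$$\sigma/2\le s_t\le\sigma,\qquad N/2\le t\le N.$$

Write $v_k(t)$ for the vector $v_k$ associated with $x_t$. Summing Lemma 2.2 over the pairs $x_t,x_{t+1}$ gives
$$\sum_{k\ge0}(\ell_{k+1}-\ell_k)\sum_{N/2\le t<N}\|v_k(t+1)-v_k(t)\|^2\le\sigma^2.$$
For $L\ge1$, the coefficients with $\ell_k\le L$ have sum at least $(1-\lambda_1)L$. By the Cauchy–Schwarz inequality, some such $k$ satisfies
$$\sum_{N/2\le t<N}\|v_k(t+1)-v_k(t)\|\lesssim\sigma\sqrt{N/L}. \tag{3.2}$$

For integers $R\ge1$ and $a\le N$ with $a-R\ge N/2$, define
$$\Phi(R,a)=\frac1{N\sigma}\sum_{t=a}^N\Big\|v_0(t)-\frac{x_t-x_{t-R}}R\Big\|.$$
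The quotient here is the average of $v_0(t-1),\dots,v_0(t-R)$. Replacing each $v_0$ by $v_k$ and using (3.2), we get
$$\Phi(R,a)\le\frac2{N\sigma}\sum_{t=a-R}^N\|v_0(t)-v_k(t)\|+\frac{cR}{\sqrt{NL}}.$$
For $L=1$ we have $k=0$, and hence
$$\Phi(R,a)\lesssim R/\sqrt N. \tag{3.3}$$
If $L\le R'$ and $a-R-R'\ge N/2$, Lemma 2.3 applied to $x_t,x_{t-R'}$ gives
$$\Phi(R,a)\le4\Phi(R',a-R)+c(L/R')^{1/(4M)}+\frac{cR}{\sqrt{NL}}. \tag{3.4}$$

Next, we iterate (3.4). Put $\varepsilon_j=\varepsilon^{(4/3)^j}$, with $\varepsilon>0$ so small that $\sum_{j\ge0}\varepsilon_j\le1/8$. For $N>\varepsilon^{-5/3}$, let $J\ge1$ be the first index with $\varepsilon_J\le N^{-3/5}$. Then $\varepsilon_J>N^{-4/5}$. For $0\le j\le J$, set
$$R_j=\lceil\varepsilon_jN\rceil,\qquad L_j=N\varepsilon_j^{5/4},\qquad a_0=\lceil3N/4\rceil,\qquad a_{j+1}=a_j-R_j.$$
We have $1\le L_j\le R_j\le2\varepsilon_jN$ and $a_{J+1}\ge N/2$. By (3.3) and (3.4), the numbers $\Phi_j=\Phi(R_j,a_j)$ satisfy
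$$\Phi_{j-1}\le4\Phi_j+c\varepsilon_j^{1/(16M)}+c\varepsilon_j^{1/8},\qquad \Phi_J\lesssim\varepsilon_J^{1/6}.$$
Consequently $\Phi_0\lesssim\sum_{j\ge1}4^j\varepsilon_j^{1/(16M)}$. This series tends to zero with $\varepsilon$, so we may fix $\varepsilon$, depending only on the weights, such that $\Phi_0\le1/16$.

The sum defining $\Phi_0$ has at least $N/4$ terms, so one of them is at most $\sigma/4$. For the corresponding $t$,
$$\delta\ge\|x_t-x_{t-R_0}\|\ge R_0(s_t-\sigma/4)\ge\varepsilon Ns_N/2.$$
This proves (b). Clearly (b) implies (c).

Now assume (c). For $Tx=\zeta x$, the mapping $W$ is multiplication by a number $\varphi(\zeta)$ of modulus less than one, and
$$1-\varphi(\zeta)=(1-\zeta)Q(\zeta),\qquad Q(\zeta)=\sum_{k\ge1}q_k\zeta^{k-1}.$$
When $|\varphi|>1/2$, take $n=\lfloor1/(1-|\varphi|)\rfloor$ in (3.1) to obtain $|1-\varphi|\le8K(1-|\varphi|)$. Otherwise $|1-\varphi|\le3(1-|\varphi|)$. Thus $|\arg(1-\varphi)|<\beta\pi/2$ on the disc for some $\beta\in(0,1)$.

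Harnack's inequality for the real part of $(1-\varphi)^{1/\beta}$ yields
$$\frac{Q(r')}{Q(r)}\ge\frac12\Big(\frac{1-r}{1-r'}\Big)^{1-\beta},\qquad0\le r<r'<1.$$
Since $m_k/e\le Q(1-1/k)\le2m_k$, there is an integer $B$ with $m_{Bk}\ge2m_k$ for all $k$. Hence $m_k\le m_{Bk}-m_k\le Bkq_k$, which is (a). □

Theorem 3.1 applies to the problem considered in [1].

**Theorem 3.2.** *Let $C$ be a closed convex subset of a Hilbert space. Let $T_r$, $r>0$, be the resolvent of a bifunction $G$ satisfying (A1)–(A4) of [1]. Let $A$ be $\eta$-inverse-strongly monotone, and let $0<\beta<2\eta$. Let $V$ be the $W$-mapping of nonexpansive mappings $S_k:C\to C$ with weights in $(0,c]$, $c<1$. Suppose that*
$$\Omega=\bigcap_kF(S_k)\cap\operatorname{VI}(A,C)\cap\operatorname{EP}(G)\ne\emptyset.$$
*Generate $W$ from $T=VP_C(I-\beta A)T_r$ and weights satisfying (1.2) and (1.4). Then $x_n=W^nx$ converges weakly to a point of $\Omega$, and $\|x_n-Tx_n\|\lesssim\operatorname{dist}(x,\Omega)/n$.*

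*Proof.* The mappings $V$, $P_C(I-\beta A)$ and $T_r$ are averaged, and their fixed point sets are the three sets defining $\Omega$ [2, 16]. Since $\Omega\ne\emptyset$, their composition has fixed point set $\Omega$. Theorem 3.1 and Lemma 2.1 give the rate, and Opial's theorem [17] gives weak convergence. □

## 4. Asymptotic Regularity in Banach Spaces

In this section the weights are (1.3). Let $G$ be a geometric random variable with $\mathbb P(G=j)=(1-\alpha)\alpha^{j-1}$ for $j\ge1$. Then $\mathbb EG=\ell_1$. For an orbit $x_n=W^nx_0$, put
$$y(n,k)=U_{k+1}x_n,\qquad z(n,k)=Ty(n,k),$$
and set $z(n,k)=x_0$ for $n<0$. By (2.1), for $n\ge0$ and $k\ge1$,
$$y(n,k)=h_kx_n+(1-h_k)z(n,k+1),\qquad x_n=\mathbb Ez(n-G,1). \tag{4.1}$$

For $0<\gamma<1$, let $\chi$ be the concave function on $[0,\infty)$ with $\chi(0)=0$ and $\chi'(u)=(1-u^\gamma)_+$. Put
$$\Gamma(u,u')=\chi(u)+\chi'(u)(u'-u)-\chi(u')\ge0.$$
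For $0\le u\le1/2$ and $w\ge0$, integration of $\chi'$ gives
$$\Gamma(u,u+w)\gtrsim u^{\gamma-1}\min\{w,u\}^2\quad\text{if }u>0, \tag{4.2}$$
$$\Gamma(u,0)\asymp u^{1+\gamma},\qquad \Gamma(u,u+w)\gtrsim\min\{w^{1+\gamma},w\}\quad\text{if }w\gtrsim u. \tag{4.3}$$

**Theorem 4.1.** *Let the weights be (1.3) with $0<\alpha<1/2$. Then (3.1) holds for every nonexpansive self-mapping, having a fixed point, of a closed convex subset of a Banach space. The constant depends only on $\alpha$.*

*Proof.* Let $\delta=2\operatorname{dist}(x_0,F(T))$. This bounds all distances between the points in (4.1). Put $d(i,j)=\|x_i-x_j\|$ for $i,j\ge0$, and $d(i,j)=\delta$ if an index is negative.

We first record two inequalities. Let $G'$ be an independent copy of $G$. For $0\le i<j$, lack of memory gives
$$x_j-x_i=\mathbb E[z(j-G,1)-z(i-G',1);\,G\le j-i],$$
and hence
$$d(i,j)\le\mathbb E[d(i-G',j-G);\,G\le j-i]. \tag{4.4}$$

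For $a\ge b\ge1$ and $i,j\ge0$, we have
$$\begin{aligned}y(i,a)-y(j,b)={}&h_a(x_i-x_j)+(h_b-h_a)\big(z(i,a+1)-x_j\big)\\&+(1-h_b)\big(z(i,a+1)-z(j,b+1)\big).\end{aligned}$$
Expand $x_j$ in the middle term by (4.1), use nonexpansivity of $T$, and repeat. Whenever an index becomes negative, bound the distance by $\delta$. The coefficients are the transition probabilities of two commonly driven age processes, and the older renews almost surely. Therefore
$$\|z(i,k)-x_j\|\le\mathbb E\,d(i,j-\xi_k),\qquad k\ge2, \tag{4.5}$$
where $\xi_k$ is a sum of $\nu_k+1$ independent copies of $G$, all independent of $\nu_k$.

Fix $p\in(2,1/\alpha)$ and $0<\gamma<\min\{1/3,(p-2)/3\}$. For a finite $N$, put
$$K=\max_{0\le i<j\le N}\frac{d(i,j)}{\chi((j-i)/j)}.$$
We claim that $K\le\delta/\chi(u_0)$ for a small constant $u_0=u_0(\alpha)\le1/4$. Since $\chi(u)\le u$, this proves the theorem.

Suppose the claim is false. Then $d(i,j)\le K\chi((j-i)/j)$ also holds for $i<0<j$. Write a maximizing pair as $(i+1,j+1)$, and put
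$$D=j-i,\qquad u=D/i,\qquad L=Du^{1/3}.$$
Since $D/(j+1)<u_0$, we have $i\ge1$ and $u\le2u_0$.

*Case 1: $L\le\ell_1$.* The nonnegative variable $\zeta=(D-G+G')1_{\{G\le D\}}$ has mean $D$. It equals $D+1$ with probability at least $\alpha(1-\alpha)^2$. By (4.4) and (4.2),
$$\chi\Big(\frac D{j+1}\Big)\le\mathbb E\chi(\zeta/i)\le\chi(u)-cu^{\gamma-1}/i^2.$$
The left side is at least $\chi(u)-2u^2$. Hence $u^{\gamma-1}\lesssim D^2\lesssim u^{-2/3}$, which is impossible for small $u_0$.

*Case 2: $L>\ell_1$.* Choose $k\ge1$ with $\ell_k\le L<\ell_{k+1}$. For $k\le a<2k$, Lemma 2.4 shows that $\xi=\xi_{a+1}$ satisfies $\mathbb E\xi^p\lesssim L^p$ and $\mathbb P(\xi\ge L)\gtrsim1$. Set
$$B_a=\|x_i-z(j,a+1)\|+\|z(i,a+1)-x_j\|.$$
By (4.5) and (4.2),
$$\begin{aligned}B_a/K&\le\mathbb E\big[\chi(u+\xi/i)+\chi(|u-\xi/i|)\big]\\&\le2\chi(u)-cu^{\gamma-1}(L/i)^2+2\mathbb E(\xi-D)_+/i\\&\le2\chi(u)-cu^{5/3+\gamma}+c'u^{1+p/3}.\end{aligned}$$
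Put $\bar d=K\chi(D/j)\ge d(i,j)$. Since $K\chi(u)\le\bar d+Ku^2$, the choice of $\gamma$ gives, for small $u_0$,
$$B_a\le2\bar d-\theta,\qquad\theta\asymp Ku^{5/3+\gamma}.$$

Let $g_a=\bar d-\|y(i,a)-y(j,a)\|\ge0$ for $a\ge0$. By (2.1), $g_{a-1}\ge\lambda_ag_a$. For $k\le a<2k$, the identity
$$\begin{aligned}y(i,a)-y(j,a)={}&h_a\big(x_i-z(j,a+1)\big)+h_a\big(z(i,a+1)-x_j\big)\\&+(1-2h_a)\big(z(i,a+1)-z(j,a+1)\big)\end{aligned}$$
gives $g_a\ge h_a\theta+(1-2h_a)g_{a+1}$. Therefore $g_k\ge(1-e^{-\alpha})\theta/2$, and
$$g_0\ge q_kg_k\gtrsim\theta/L\asymp Ku^{1/3+\gamma}/i.$$
On the other hand, $g_0=K[\chi(D/j)-\chi(D/(j+1))]\le Ku/i$. This is again impossible for small $u_0$. □

**Theorem 4.2.** *Let the weights be (1.3) with $1/2<\alpha<1$. There are a nonexpansive self-mapping $T$ of $C=[0,1]^{\mathbb N}\subset\ell^\infty$, having a fixed point, and a point $x_0\in C$ such that, for all large $n$,*
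$$\|W^{n+1}x_0-W^nx_0\|\gtrsim\frac{\log n}{n}.$$

*Proof. Step 1: Construction.* Consider the Markov chain on pairs $(j,k)$, consisting of a *level* and an *age*, that moves to $(j-G,1)$ with probability $h_k$ and to $(j,k+1)$ otherwise. Call it *absorbed* when its level is negative. For the construction, identify all absorbed states with one point $\partial$.

Let $Q_s$ be the transition law from $s\ne\partial$, and let $\pi_j$ be the law of $(j-G,1)$. These laws have finite support. Write $\mathcal W_\rho$ for the transport distance with cost $\rho$. Starting from the discrete metric, iterate
$$\rho(s,s')\longmapsto\mathcal W_\rho(Q_s,Q_{s'})\qquad(s,s'\ne\partial),$$
keeping $\rho(s,\partial)=1$. The resulting pseudometrics decrease to a fixed point $\rho$ of this operation.

By Kantorovich duality, there is a sequence of $[0,1]$-valued functions, each $1$-Lipschitz for $\rho$, that attain all transport distances among the laws $Q_s,\pi_j$. Let $z(s)\in C$ list their values at $s$, and put
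$$y(s)=\int z\,dQ_s,\qquad x_j=\int z\,d\pi_j.$$
Then $\|z(s)-z(s')\|\le\rho(s,s')=\|y(s)-y(s')\|$ for $s,s'\ne\partial$. Extending each coordinate and truncating to $[0,1]$, we obtain a nonexpansive $T:C\to C$ with $Ty(s)=z(s)$. Every nonexpansive self-mapping of a closed ball of $\ell^\infty$ has a fixed point [18, 19], and $C$ is such a ball.

The points just defined satisfy (4.1). For a given $x$, the recursion (2.1) has only one bounded solution, because $q_k\to0$. Hence $x_{j+1}=Wx_j$.

Fix a large $n$ and let $P=\|x_{n+1}-x_n\|=\mathcal W_\rho(\pi_{n+1},\pi_n)$. Run two copies of the chain from $\pi_{n+1}$ and $\pi_n$, using optimal couplings initially and at every step. Stop at the first time $\tau$ at which either is absorbed. The $\rho$-distance between them is a bounded martingale, so
$$P=\mathbb P(\text{exactly one chain is absorbed at time }\tau). \tag{4.6}$$
Now restore negative levels. By lack of memory, we may give both chains the same level when they are absorbed simultaneously.

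Before $\tau$, call the older chain $A$ and the younger $B$, with ages $a\ge b$, breaking ties arbitrarily. Let $D\le n$ be the absolute difference of their levels. Let $\kappa$ be the conditional probability that only $A$ renews at the next step. The probabilities that both, only $B$, or neither renew are then
$$h_a-\kappa,\qquad h_b-h_a+\kappa,\qquad1-h_b-\kappa. \tag{4.7}$$
By *drift* we mean conditional expected increment. Put $\Psi(R,b)=R\min\{1,bR^{-1/\alpha}\}$.

*Step 2.* We claim that, with $r=\min\{n,\max\{D,\lceil b^\alpha\rceil\}\}$,
$$\mathbb E\sum_{t<\tau}\kappa_t\Psi(r_t,b_t)\lesssim nP. \tag{4.8}$$

Drive auxiliary chains from all states by common uniform variables, letting a chain of age $k$ descend by $\#\{j\ge1:\omega_t\le\alpha^j/k\}$ levels. Their ages are commonly driven, and the coordinatewise order of states is preserved. So the absorption time $\sigma(s)$ is nondecreasing in $s$. Put $\vartheta=1-n^{-1/\alpha}$ and
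$$V(s,s')=\mathbb E|\vartheta^{\sigma(s)}-\vartheta^{\sigma(s')}|=\mathbb E\sum_{t\ge0}(1-\vartheta)\vartheta^t\,\big|1_{\sigma(s)\le t}-1_{\sigma(s')\le t}\big|.$$

Fix $t$ and a realization of the function $\sigma$. Let $E_A,E_B$ be the events that the respective successors of $A,B$ have $\sigma\le t$. Under common driving these events are nested. Under any coupling, $\mathbb P(E_A\triangle E_B)$ exceeds its value under common driving by
$$2\min\{\mathbb P(E_A\setminus E_B),\mathbb P(E_B\setminus E_A)\}.$$
Let $j_-\le j_+$ be the current levels. If $\sigma(j_+,1)\le t<\sigma(j_-,b+1)$, then $E_A,E_B$ are exactly the two renewal events, and the excess is $2\kappa$. Under common driving, the expected next value of $V$ is $V/\vartheta\ge V$. Hence the drift of $V$ under our coupling is at least
$$2\kappa\,\mathbb E\big(\vartheta^{\sigma(j_+,1)}-\vartheta^{\sigma(j_-,b+1)}\big)_+. \tag{4.9}$$

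Apply Lemma 2.4(ii), with $2r$ renewals, to these two auxiliary chains. With probability $\gtrsim\Psi(r,b)/r$, at a stopping time $\lesssim n^{1/\alpha}$, the first has age $1$ and level at most $j_--r$. The second is then at $(j_-,k)$ with $k\ge r^{1/\alpha}$. The discount accumulated by that time is bounded below.

Put $H(s)=\mathbb E\vartheta^{\sigma(s)}$. Applying (4.1) to multiplication by $\vartheta$ on $\mathbb R$ gives
$$H(j,1)=(1-1/n)\big(1-(1-\alpha)/n\big)^j,\qquad j\ge0.$$
If $j_-\ge r$, it follows that
$$H(j_--r,1)-H(j_-,k)\ge H(j_--r,1)-H(j_-,1)\gtrsim r/n.$$
If $j_-<r$, the left side equals $1-H(j_-,k)$. This is $\gtrsim r/n$ by (2.2) with $t=\lceil n^{1/\alpha}\rceil$.

By the strong Markov property, (4.9) is therefore $\gtrsim\kappa\Psi(r,b)/n$. Since $V\ge0$ and $\mathbb EV_\tau\le P$ by (4.6), we obtain (4.8).

*Step 3.* We may assume $P\le n^{-4/5}$, since otherwise the desired bound holds. Let $R=J^\alpha\in[n^{2/3},n^{3/4}]$, where $J$ is a power of two. We claim that
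$$\mathbb E\sum_{t<\tau}\kappa_t\Psi(R,b_t)1_{\{D_t\le cR\}}\gtrsim1. \tag{4.10}$$

Take $\gamma=2\alpha-1$ in the definition of $\chi$; this uses $\alpha>1/2$. Write $\Psi=\Psi(R,b)$ and put
$$u=\frac{\ell_{a+J}-\ell_{b+J}}R,\qquad\mu=\ell_{a+1}-\ell_{b+1},$$
$$\Lambda=Rh_au^{2\alpha}+(h_b-h_a)\min\{b^{2\alpha}/R,\,b^\alpha\}.$$
Consider a state with $u\le1/2$. We have $Ru\asymp(a-b)(a+J)^{\alpha-1}$ and $\mu\asymp(a-b)a^{\alpha-1}$. Treating $a\le J$ and $a>J$ separately gives
$$\mu\lesssim Ru^\alpha. \tag{4.11}$$

We first show that
$$\operatorname{drift}\big(R\chi(u)\big)\le-c\Lambda+c'\kappa\Psi. \tag{4.12}$$
The sequence $e_j=\ell_{j+1}-\ell_j=\alpha\ell_{j+1}/j$ is convex, because $e_{j+1}/e_j=j/(j+1-\alpha)$ increases. At age $k$, the drift of $\ell_{k+J}$ equals $J(e_J-e_{J+k})/k$, which is thus nonincreasing in $k$. So if $\kappa=0$, the drift of $u$ is nonpositive, and the drift of $\chi(u)$ is at most $-\mathbb E\Gamma(u,u')$, where $u'$ is the next value.

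By (4.3), simultaneous renewal supplies the first term of $\Lambda$. If $a\le2b$, renewal of $B$ alone increases $u$ by an amount $w\asymp b(b+J)^{\alpha-1}/R\gtrsim u$, and (4.3) supplies the second term. If $a>2b$, the second term is
$$\lesssim a^{2\alpha-1}/R\asymp h_a\mu^2/R,$$
so by (4.11) it is absorbed by the first.

For general $\kappa$, (4.7) and the subadditivity of $\chi$ add at most
$$2\kappa R\,\chi\big((\ell_{b+1+J}-\ell_{1+J})/R\big)\lesssim\kappa\Psi$$
to the drift. This proves (4.12).

Next, let $\Delta=(j_A+\ell_a)-(j_B+\ell_b)$, where $j_A,j_B$ are the levels. Let $I_A,I_B$ indicate renewal, with descents $G_A,G_B$. Keeping the labels fixed during one step, the increment of $\Delta$ is $X_1+X_2+\eta$, where
$$X_1=(h_a-I_A)\mu,\qquad X_2=(I_B-I_A-h_b+h_a)\ell_{b+1},$$
$$\eta=I_A(\ell_1-G_A)-I_B(\ell_1-G_B).$$
All three have conditional mean zero. Also $\mathbb EX_1^2\lesssim R\Lambda$ by (4.11), and $\mathbb E(\eta^2+|\eta|^3)\lesssim h_b$.

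Define $f(x)=R\sin(|x|/R)$ for $|x|\le\pi R$, and $f(x)=0$ otherwise. This function is even and $1$-Lipschitz, with $0\le f\le R$. Its corners are convex, so $f''\ge-f/R^2$ in the sense of distributions. Thus, with $f'$ the right derivative,
$$f(x+w)\ge f(x)+f'(x)w-\frac{w^2\min\{R,f(x)+|w|\}}{R^2}. \tag{4.13}$$
The remainder at $w_1+w_2$ is at most eight times the sum of the remainders at $w_1$ and $w_2$.

If $b\le J$, then
$$\mathbb EX_2^2\lesssim(h_b-h_a+2\kappa)b^{2\alpha}\lesssim R(\Lambda+\kappa\Psi).$$
If $b>J$, deleting $X_2$ changes the expected next value of $f$ by at most
$$R(h_b-h_a+2\kappa)+(h_b-h_a)\ell_{b+1}\lesssim\Lambda+\kappa\Psi.$$
In both cases (4.13) yields
$$\operatorname{drift}f(\Delta)\ge-c_1(\Lambda+\kappa\Psi)-c_1h_b\big(f(\Delta)+1\big)/R^2. \tag{4.14}$$

Put $\Theta_t=\sum_{t'<t}h_{b_{t'}}$. Let $\tau'$ be the first time at which $u>1/2$, $|\Delta|\ge\pi R$, $\Theta\ge8n$, or a chain is absorbed. Up to that time, define
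$$Z_t=e^{2c_1\Theta_t/R^2}\big(f(\Delta_t)+1\big)-c_2R\chi(u_t).$$
The exponential factor is $1+o(1)$ as $n\to\infty$. Choose the constant $c_2$ so large that $c_2\chi(1/2)\ge4$ and that the $\Lambda$-term of (4.12) absorbs twice that of (4.14). Then $Z$ is bounded and has drift at least $-c\kappa\Psi$.

Let $N_t$ count the steps at which the currently younger chain renews. Then $\exp(\Theta_t/2-N_t)$ is a supermartingale, and $N_{\tau'}\le2n+2$. Hence $\mathbb P(\Theta_{\tau'}\ge8n)\le e^{2-2n}$.

If $u_{\tau'}>1/2$, then $Z_{\tau'}\le0$. If $|\Delta_{\tau'}|\ge\pi R$ or both chains are absorbed, then $f(\Delta_{\tau'})=0$. In all cases $Z_{\tau'}\le4R$. Consequently
$$\mathbb EZ_{\tau'}\le1+o(1)+4R(P+e^{2-2n})=1+o(1).$$

Initially $u_0=0$, $\mathbb E|\Delta_0|\ge1$ and $\mathbb E|\Delta_0|^3\lesssim1$. Since $f(x)\ge|x|-|x|^3/(6R^2)$, we have $\mathbb EZ_0\ge2-o(1)$. Optional stopping gives $\mathbb E\sum_{t<\tau'}\kappa_t\Psi(R,b_t)\gtrsim1$. Before $\tau'$, (4.11) gives $D\le|\Delta|+\ell_a-\ell_b\lesssim R$. This proves (4.10).

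*Step 4.* The function $R\mapsto\Psi(R,b)$ equals $R$ up to $b^\alpha$, and then decreases like $R^{1-1/\alpha}$. Summing geometric series over $R=2^{j\alpha}\le n$, we get
$$\sum_R\Psi(R,b)1_{\{D\le cR\}}\lesssim\Psi(r,b).$$
There are $\gtrsim\log n$ admissible values of $R$ in Step 3. Summing (4.10) over them and applying (4.8) gives $\log n\lesssim nP$, as required. □

## References

[1] Y.-A. Chen and Y.-P. Zhang, "Hybrid viscosity iterative method for fixed point, variational inequality and equilibrium problems," *Fixed Point Theory and Applications*, vol. 2010, Article ID 264628, 2010.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[3] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Dekker, 1996.

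[4] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[5] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel Journal of Mathematics*, vol. 227, pp. 163–188, 2018.

[6] N. Dungey, "Subordinated discrete semigroups of operators," *Transactions of the American Mathematical Society*, vol. 363, pp. 1721–1741, 2011.

[7] A. Gomilko and Y. Tomilov, "On discrete subordination of power bounded and Ritt operators," *Indiana University Mathematics Journal*, vol. 67, pp. 781–829, 2018.

[8] C. Cuny, "On the Ritt property and weak type maximal inequalities for convolution powers on $\ell^1(\mathbb Z)$," *Studia Mathematica*, vol. 235, pp. 47–85, 2016.

[9] H. Brezis, "Équations d'évolution du second ordre associées à des opérateurs monotones," *Israel Journal of Mathematics*, vol. 12, pp. 51–60, 1972.

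[10] E. I. Poffald and S. Reich, "An incomplete Cauchy problem," *Journal of Mathematical Analysis and Applications*, vol. 113, pp. 514–543, 1986.

[11] D. Hauer, Y. He, and D. Liu, "Fractional powers of monotone operators in Hilbert spaces," *Advanced Nonlinear Studies*, vol. 19, pp. 717–755, 2019.

[12] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[13] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

[14] H. Ishii and P.-L. Lions, "Viscosity solutions of fully nonlinear second-order elliptic partial differential equations," *Journal of Differential Equations*, vol. 83, pp. 26–78, 1990.

[15] T. Lindvall, *Lectures on the Coupling Method*, Wiley, 1992.

[16] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

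[17] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[18] R. C. Sine, "On nonlinear contraction semigroups in sup norm spaces," *Nonlinear Analysis*, vol. 3, pp. 885–890, 1979.

[19] P. M. Soardi, "Existence of fixed points of nonexpansive mappings in certain Banach lattices," *Proceedings of the American Mathematical Society*, vol. 73, pp. 25–29, 1979.
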